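# Data-Driven Stabilization of Continuous-Time Linear MIMO Systems from Arbitrarily Slow Output Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study data-driven stabilization of a continuous-time linear time-invariant plant of order $n$ with $m$ inputs. The input is a designed continuous-time signal, while the output is sampled with an arbitrary period. No bound on the spectrum or on the initial state is assumed. For an explicit class of inputs, we prove that $2n(m+1)$ samples determine the transfer matrix, with an error estimate whose constant does not depend on the plant. No open-loop experiment identifies all plants with fewer samples. For minimal plants of known order and a suitable input of the same class, $2n(m+1)-1$ samples already determine a continuous-time stabilizer that tolerates sufficiently small errors in the samples. This second count is optimal among open-loop experiments if $m=1$, or if the input is continuous and its sampled values span $\mathbb R^m$. Without these restrictions, it is within $m-1$ of optimal.

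## I. Introduction

Data-driven control computes a feedback law from a recorded experiment. In *discrete time*, the fundamental lemma [1], the designs built on it [2], and the informativity framework [3] explain when finitely many measurements suffice for this task.

In *continuous time*, output-feedback designs have been obtained by filtering the input and the output. This is done in [4] for multi-input multi-output (MIMO) plants with a uniform observability index. Gao, Bosso, Wang, Saussié, and Yi [5] remove that restriction through Kreisselmeier's filter; see also [6], [7]. These methods use the output on an entire interval, whereas a sensor delivers samples. Sampling causes aliasing and may destroy observability [8]. The usual remedy is to sample fast enough [9], [10], but the required rate depends on the unknown plant.

It is known that a designed input can reveal dynamics above the Nyquist frequency. The closest work to ours is [11], which establishes unbiasedness and consistency of estimators from slowly sampled steady-state responses to multisines. Also, [12] shows that $2r+1$ generic experiments distinguish all distinguishable members of an analytic family with $r$ parameters. These results do not say how many samples of one explicit experiment are needed for all plants, including those that are unstable, pathologically sampled, or not at rest. We answer this question with the following contributions.

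**C1** For every sampling period and an explicit class of inputs, $2n(m+1)$ samples identify every plant of order at most $n$. The associated error estimate is uniform over all plants and initial states (Theorem 1).

**C2** For minimal plants of known order, and under one more condition on the input, one sample fewer suffices for stabilization by continuous-time output feedback (Theorem 2). With $2n(m+1)$ samples, the loop can also be closed through the slow sensor whenever the sampled plant is detectable (Corollary 1). With $2n(2m+1)$ exact samples, the plant is recovered by solving linear equations (Algorithm 1).

**C3** For open-loop experiments, we show that the count in C1 is optimal. The stabilization count is optimal if $m=1$ or if the input is continuous with samples spanning $\mathbb R^m$, and is within $m-1$ of optimal in general (Theorem 3). We also show that rationally independent sampling intervals leave no tolerance to errors when the output matrix has rank at most $n/2$ (Theorem 4).

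The key observation is that eliminating the initial state from periodic samples produces a weight that is nonnegative on the real axis, wherever the poles are. This weight is the transform of an exponential B-spline [13]. We combine its positivity with a count of sign changes borrowed from the theory of Angelesco systems [14].

*Notation.* For a vector, $|\cdot|$ is the Euclidean norm. For a polynomial or a polynomial matrix, it is the sum of the absolute values of all coefficients. A *system of order $d$* is a real triple $(A,B,C)$ with $A\in\mathbb R^{d\times d}$, not necessarily minimal. We write $\partial=\mathrm d/\mathrm dt$ and, given a period $h$, $(\sigma g)(t)=g(t+h)$.

## II. Problem Statement

Consider the plant
$$
\dot x=Ax+Bu,\qquad y=Cx, \tag{1}
$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $y\in\mathbb R^p$. The matrices and $x(0)$ are unknown.

**Assumption 1.** *The triple $(A,B,C)$ is minimal and $n$ is known.*

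An *open-loop experiment* consists of an integrable input and instants $0\le t_0<\dots<t_{N-1}$, all fixed in advance. It produces the samples $y_k=y(t_k)$.

For $\varepsilon\ge0$, let $\mathcal S_\varepsilon$ be the set of systems of order $n$ that, for the same input and some initial state, reproduce each $y_k$ with error at most $\varepsilon$. As in [5], we look for a controller
$$
\dot x_{\rm c}=A_{\rm c}x_{\rm c}+B_{\rm c}y,\qquad u=C_{\rm c}x_{\rm c}+D_{\rm c}y. \tag{2}
$$

**Definition 1.** *The samples are* informative for identification *if all systems in $\mathcal S_0$ have the same transfer matrix. They are* robustly informative for stabilization *if, for some $\varepsilon>0$, one controller (2) makes the closed-loop matrix Hurwitz for every system in $\mathcal S_\varepsilon$.*

The tolerance $\varepsilon$ may depend on the plant and on its initial state. If the measurements have errors of size at most $\varepsilon/2$, then every system of order $n$ that fits them to that accuracy belongs to $\mathcal S_\varepsilon$.

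**Problem 1.** *Given $h>0$, find an input and a number $N$, as small as possible, such that the samples at $t_k=kh$, $0\le k<N$, are robustly informative for stabilization for every plant satisfying Assumption 1 and every $x(0)$.*

In Sections III and IV, $h>0$ is arbitrary and $t_k=kh$.

## III. Proposed Approach

### A. A Nonnegative Weight for Sampled Data

We excite the plant with positive superpositions of real exponentials.

**Assumption 2.** *The components of the input are*
$$
u_j(t)=\int_{\Delta_j}e^{st}\,\mathrm d\mu_j(s),\qquad j=1,\dots,m,
$$
*where $\Delta_1,\dots,\Delta_m\subset\mathbb R$ are disjoint compact intervals, and $\mu_j$ is a finite positive measure on $\Delta_j$ whose support has at least $4n$ points.*

Two examples are
$$
u_j(t)=e^{-(2j-1)t}\,\frac{1-e^{-t}}{t} \tag{3}
$$
and
$$
u_j(t)=\sum_{i=1}^{4n}e^{-(j+i/(8n^2))t}. \tag{4}
$$
The input (3) depends on neither $n$ nor $h$.

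Consider any system of order $d$, with eigenvalues $\lambda_1,\dots,\lambda_d$ and transfer matrix $G$. We associate with it
$$
a(s)=\prod_{i=1}^d\frac{s-\lambda_i}{1+|\lambda_i|},\quad
q(z)=\prod_{i=1}^d\frac{z-e^{h\lambda_i}}{1+|e^{h\lambda_i}|},\quad
w(s)=\frac{q(e^{hs})}{a(s)},\quad b=aG. \tag{5}
$$
Then $a$ and $q$ are real polynomials with $|a|,|q|\le1$. The function $w$ is entire, and $b$ is a polynomial matrix of degree at most $d-1$.

For a function $W$, a polynomial matrix $f$ with columns $f_1,\dots,f_m$, and a polynomial $r$, define
$$
M_W(f,r)=\sum_{j=1}^m\int_{\Delta_j}W(s)\,f_j(s)\,r(e^{hs})\,\mathrm d\mu_j(s).
$$

**Lemma 1.** *It holds that $w(s)\ge0$ for all $s\in\mathbb R$. Under Assumption 2, for every initial state and every polynomial $r$,*
$$
\big(q(\sigma)r(\sigma)y\big)(0)=M_w(b,r). \tag{6}
$$

*Proof.* Up to a positive constant, $w$ is the product of the factors $(e^{hs}-e^{h\lambda_i})/(s-\lambda_i)$. For real $s$, a real eigenvalue gives a positive factor and a conjugate pair gives a squared modulus. Hence $w(s)\ge0$.

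Let $(J_\lambda g)(t)=\int_0^he^{\lambda(h-\tau)}g(t+\tau)\,\mathrm d\tau$. Direct integration gives
$$
\sigma-e^{h\lambda}=J_\lambda(\partial-\lambda),\qquad
J_\lambda e^{st}=\frac{e^{hs}-e^{h\lambda}}{s-\lambda}\,e^{st}.
$$
These operators commute, so $q(\sigma)=Ja(\partial)$, where $J$ is a constant multiple of $J_{\lambda_1}\cdots J_{\lambda_d}$. Applying $C\operatorname{adj}(\partial I-A)$ to the state equation gives $a(\partial)y=b(\partial)u$. Therefore
$$
q(\sigma)y=Jb(\partial)u,\qquad Je^{st}=w(s)e^{st}\quad(s\in\mathbb C). \tag{7}
$$
Insert the input, apply $r(\sigma)$, and set $t=0$ to obtain (6). ∎

Since the spectrum is unrestricted, we also need the limits of (5) as eigenvalues diverge. Fix a compact interval $\Delta$ containing all the $\Delta_j$. Let $\mathcal W_d$ be the closure of the set of triples $(a,q,w)$ of systems of order $d$, with the uniform norm on $\Delta$ for $w$.

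**Lemma 2.** *The set $\mathcal W_d$ is compact, and each of its elements has the following properties.*

1. *The polynomials $a$ and $q$ are nonzero. On $\Delta$, we have $w\ge0$ and $w(s)a(s)=q(e^{hs})$. In particular, $w$ has at most $d$ zeros in $\Delta$.*
2. *The coefficient of $s^d$ in $a$ is nonnegative. The leading coefficient of $q$ has sign $(-1)^{d-\deg q}$.*

*Proof.* Take any sequence of systems of order $d$. Pass to a subsequence along which the pattern of real eigenvalues and conjugate pairs is fixed and each factor of $a$ and $q$ in (5) converges. The factors have unit norm, so their limits are nonzero.

Each $\lambda_i$ either converges or tends to infinity. In the first case, the corresponding factor of $w$ converges uniformly on $\Delta$. The same holds in the second case, because the factor of $a$ then tends to a constant of modulus one. This proves compactness, item 1, and the first part of item 2.

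A factor of $q$ tends either to a polynomial of degree one with positive leading coefficient, or to a constant of modulus one. Such a constant equals $-1$ for a real eigenvalue, and the two constants of a conjugate pair have product $1$. The sign formula follows. ∎

### B. A Sampling Inequality Without Spectral Bounds

**Lemma 3.** *Let Assumption 2 hold and let $d\le 2n$. Let $W\ge0$ be continuous on $\Delta$ with at most $2n$ zeros. Let $f=(f_1,\dots,f_m)\ne0$ be a row of real polynomials of degree at most $d-1$.*

1. *There is a polynomial $r$ with $\deg r\le dm-1$ and $M_W(f,r)\ne0$.*
2. *Suppose that $d=2n$ and that $M_W(f,r)=0$ whenever $\deg r\le dm-2$. Then each $f_j$ has degree $d-1$ and all its roots in $\Delta_j$. Moreover, $M_W(f,z^{dm-1})$ is nonzero and has the sign of the leading coefficient of $f_1$.*

*Proof.* We construct a monic $r$. First, give it the simple root $e^{hs}$ for each interior point $s$ of each $\Delta_j$ at which $f_j$ changes sign. Then $f_j(s)r(e^{hs})$ does not change sign on $\Delta_j$.

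Next, visit the $m-1$ gaps between the intervals from right to left. Adding a root $e^{hs}$ with $s$ in a gap reverses the signs to its left only. With at most one root per gap, we can thus make all the signs agree. The resulting degree is at most
$$
m(d-1)+m-1=dm-1.
$$
If $f_j\not\equiv0$, the integrand has at most $2n+d-1<4n$ zeros in $\Delta_j$. It is therefore nonzero at a point of the support of $\mu_j$, which proves item 1.

Under the hypothesis of item 2, this $r$ must have degree $dm-1$. Hence each $f_j$ changes sign $d-1$ times inside $\Delta_j$, and every gap was used. The number of roots of $r(e^{hs})$ to the right of $\Delta_1$ is then a multiple of $d$, which is even. Evaluating at the right endpoint of $\Delta_1$, we see that the common sign is that of the leading coefficient of $f_1$. Finally, $M_W(f,r)=M_W(f,z^{dm-1})$. ∎

We obtain the first main result.

**Theorem 1.** *Let Assumption 2 hold. There is a constant $\kappa$, depending only on $n,m,p,h$ and the input, such that every system of order $d\le2n$ satisfies*
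$$
|b|\le\kappa\max_{0\le k<d(m+1)}|y(kh)| \tag{8}
$$
*from every initial state. Consequently, any two systems of order at most $n$, with arbitrary initial states, satisfy*
$$
|ab'-a'b|\le\kappa\max_{0\le k<2n(m+1)}|y(kh)-y'(kh)|, \tag{9}
$$
*where primes refer to the second system. If these $2n(m+1)$ samples coincide, so do the transfer matrices.*

*Proof.* Consider $\max_{0\le k<dm}|M_w(f,z^k)|$ as a function of $(a,q,w)\in\mathcal W_d$ and of a row $f$ with degree at most $d-1$ and $|f|=1$. It is continuous on a compact set, and it is positive by Lemmas 2 and 3. Hence it has a positive minimum.

On the other hand, (6) and $|q|\le1$ give
$$
|M_w(b,z^k)|\le\max_{0\le i<d(m+1)}|y(ih)|,\qquad 0\le k<dm.
$$
Applying the positive minimum to each row of $b$ yields (8). For (9), apply (8) to the parallel connection with output $y'-y$, whose polynomials in (5) are $aa'$ and $ab'-a'b$. ∎

**Remark 1.** With the input (3), the order is not needed to run the experiment. Once $N\ge2n(m+1)$, every system of least order that fits the samples has the transfer matrix of the plant.

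**Example 1.** Let $h=1$ and consider the unstable plants
$$
G_\omega(s)=\frac{1+\omega^2}{(s-1)^2+\omega^2},\qquad \omega\in\{2\pi,4\pi,\dots\}.
$$
All have the sampled step response $1-e^k$. Starting from rest, no input held constant between samples can tell them apart. Under Assumption 2 with $\Delta_1\subset(-\infty,0)$, instead, every initial state gives
$$
y(1)-e\,y(0)=\int_{\Delta_1}(e^s-e)\,G_\omega(s)\,\mathrm d\mu_1(s),
$$
which is strictly decreasing in $\omega$. The samples thus reveal $\omega$, although the sampled plant is unobservable.

## IV. Data-Driven Output-Feedback Stabilization

In Sections IV-A and IV-B, Assumptions 1 and 2 hold and $N\ge2n(m+1)-1$. A star marks the objects (5) associated with the plant.

### A. Systems Compatible with the Samples

Let $\mathcal L_\varepsilon$ be the closure of the set of quadruples $\ell=(a,q,w,b)$ of the systems in $\mathcal S_\varepsilon$, and define
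$$
\mathcal L=\bigcap_{\varepsilon>0}\mathcal L_\varepsilon .
$$
This set is determined by the experiment and the samples. It contains $\ell_\star$, and it also accounts for compatible systems whose eigenvalues diverge.

**Lemma 4.** *The set $\mathcal L$ is compact, and each neighborhood of $\mathcal L$ contains $\mathcal L_\varepsilon$ for some $\varepsilon>0$. Any $\ell,\ell'\in\mathcal L$ satisfy*
$$
M_{ww'}(ab'-a'b,r)=0\quad\text{whenever }\deg r\le N-1-2n. \tag{10}
$$

*Proof.* By (8) with $d=n$, the numerator $b$ is bounded on $\mathcal S_\varepsilon$. By Lemma 2, the $\mathcal L_\varepsilon$ are therefore nested compact sets, which gives the first two claims.

If $\deg r\le N-1-n$, then (6) involves only the first $N$ samples. Passing to the limit, it holds for every $\ell\in\mathcal L$ with the recorded samples. Now let $\deg r\le N-1-2n$. Apply (6) to $\ell$ with $q'r$ and to $\ell'$ with $qr$. The left-hand sides coincide, so $M_w(b,q'r)=M_{w'}(b',qr)$. Substituting $q(e^{hs})=wa$ and $q'(e^{hs})=w'a'$ gives (10). ∎

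We say that $\mathcal S_\varepsilon$ *shrinks to the plant* if, for every neighborhood of $(A,B,C)$, there is $\varepsilon>0$ such that each system in $\mathcal S_\varepsilon$ is similar to a triple in that neighborhood.

**Lemma 5.** *If $b/a=G_\star$ for all $\ell\in\mathcal L$, then $\mathcal S_\varepsilon$ shrinks to the plant.*

*Proof.* Take $(A_k,B_k,C_k)\in\mathcal S_{1/k}$. It suffices to show that a subsequence converges to $(A,B,C)$ after changes of coordinates. We use the Hankel factorization of [16].

Along a subsequence, the quadruples converge to some $\ell\in\mathcal L$. Choose a real $s_0$ with $a(s_0)a_\star(s_0)\ne0$. The transfer matrices converge to $G_\star$ uniformly on a complex neighborhood of $s_0$, so their Taylor coefficients converge. With $R_k=(s_0I-A_k)^{-1}$ and $R=(s_0I-A)^{-1}$, this means
$$
C_kR_k^iB_k\to CR^iB,\qquad i\ge1. \tag{11}
$$
Set
$$
\mathcal O_k=\operatorname{col}(C_kR_k,\dots,C_kR_k^n),\qquad
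\mathcal R_k=[\,B_k\ \cdots\ R_k^{n-1}B_k\,].
$$
Since $A$ is a polynomial in $R$, minimality implies that the corresponding matrices of the plant have a left inverse $\mathcal O^+$ and a right inverse $\mathcal R^+$. Let $T_k=\mathcal O^+\mathcal O_k$ and $U_k=\mathcal R_k\mathcal R^+$. By (11),
$$
T_kU_k\to I,\quad T_kR_kU_k\to R,\quad T_kB_k\to B,\quad C_kR_kU_k\to CR.
$$
For large $k$, the matrix $T_k$ thus has the inverse $U_k(T_kU_k)^{-1}$, and $T_kR_kT_k^{-1}\to R$. Since $R$ is invertible, we conclude that $(T_kA_kT_k^{-1},T_kB_k,C_kT_k^{-1})\to(A,B,C)$. ∎

For $N=2n(m+1)-1$, the hypothesis of Lemma 5 can fail. We next show that the competing systems can then be ordered.

Fix an output index $i$. For $\ell\in\mathcal L$, let $\beta$ be the $(i,1)$ entry of $b$, and let
$$
v=(a_n,\beta_{n-1})\in\mathbb R^2
$$
collect the coefficient of $s^n$ in $a$ and that of $s^{n-1}$ in $\beta$. Call $\ell$ and $\ell'$ *equivalent* if the $i$th rows of $b/a$ and $b'/a'$ coincide.

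**Lemma 6.** *Let $N=2n(m+1)-1$ and $\ell,\ell'\in\mathcal L$.*

1. *The elements $\ell$ and $\ell'$ are equivalent if and only if $\det[v\ v']=0$. In all cases,*
$$
a\beta'-a'\beta=\det[v\ v']\;\psi,
$$
*where $\psi$ is monic of degree $2n-1$ with all its roots in $\Delta_1$.*
2. *It is impossible that $v=(0,c)$ and $v'=(0,c')$ with $c>0>c'$.*

*Proof.* The coefficient of $s^{2n-1}$ in $a\beta'-a'\beta$ is $\det[v\ v']$. For equivalent elements, this polynomial vanishes. Otherwise, the $i$th row of $ab'-a'b$ is nonzero, and (10) holds up to degree $2nm-2$. Item 1 then follows from item 2 of Lemma 3 with $W=ww'$.

Suppose that the situation in item 2 occurs. By item 1, $\ell$ and $\ell'$ are equivalent. Let $f$ and $f'$ be the $i$th rows of $a_\star b-ab_\star$ and $a_\star b'-a'b_\star$. Equivalence gives $a'f=af'$. The coefficient of $s^{2n-1}$ is positive in $f_1$ and negative in $f_1'$.

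Set $K=2nm-1$ and
$$
\Phi(r)=M_{w_\star w}(f,r),\qquad \Phi'(r)=M_{w_\star w'}(f',r).
$$
By (10), both functionals vanish on polynomials of degree less than $K$. By Lemma 3,
$$
\Phi(z^K)>0>\Phi'(z^K).
$$
Moreover, $\Phi(q'r)=\Phi'(qr)$ for every $r$, because
$$
w\,q'(e^{hs})f=ww'a'f=ww'af'=w'q(e^{hs})f'.
$$
Let $\nu=\max(\deg q,\deg q')$, so that $\nu\le n\le K$, and take $r=z^{K-\nu}$. We obtain
$$
q'_\nu\,\Phi(z^K)=q_\nu\,\Phi'(z^K),
$$
where $q_\nu$ and $q_\nu'$ are the coefficients of $z^\nu$. One of them is nonzero, so both are nonzero and their signs are opposite. By Lemma 2, however, both have sign $(-1)^{n-\nu}$, a contradiction. ∎

### B. Controller Synthesis

To use Lemma 6, we ask that $\Delta_1$ be a short interval of the negative axis.

**Condition 1.** *It holds that $\Delta_1=[-\rho_2,-\rho_1]$, with $0<\rho_1<\rho_2$ and $(2n-1)\ln(\rho_2/\rho_1)<2\pi$.*

The input (4) satisfies this condition. We can now state the second main result.

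**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $h>0$ and $x(0)$ be arbitrary.*

1. *If $N\ge2n(m+1)$, then $\mathcal S_\varepsilon$ shrinks to the plant. Hence every controller (2) that stabilizes the plant stabilizes all of $\mathcal S_\varepsilon$ for some $\varepsilon>0$.*
2. *If $N=2n(m+1)-1$ and Condition 1 holds, the samples are robustly informative for stabilization.*

*Proof.* If $N\ge2n(m+1)$, then (10) holds up to degree $2nm-1$. By item 1 of Lemma 3, $a_\star b=ab_\star$ for all $\ell\in\mathcal L$. Item 1 follows from Lemma 5 and the continuity of eigenvalues.

For item 2, the same reasoning applies if $b/a=G_\star$ throughout $\mathcal L$. Otherwise, fix an output index $i$ for which $\mathcal L$ has at least two equivalence classes.

*Step 1: two extreme elements.* Every element is inequivalent to some other element. Thus $v\ne0$ on $\mathcal L$ by Lemma 6. Since $a_n\ge0$, the angle of $v$ is a continuous function from $\mathcal L$ to $[-\pi/2,\pi/2]$.

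Let $\ell_-$ minimize this angle and let $\ell_+$ maximize it. By the two items of Lemma 6, their angles differ by a number strictly between $0$ and $\pi$. Therefore, for each $\ell\in\mathcal L$, the numbers $\det[v_-\ v]$ and $\det[v\ v_+]$ are nonnegative and not both zero.

*Step 2: a family of Hurwitz polynomials.* Define
$$
\chi_\ell=(a_-\beta-a\beta_-)+(a\beta_+-a_+\beta). \tag{12}
$$
For $\ell\in\mathcal L$, Lemma 6 gives
$$
\chi_\ell=\det[v_-\ v]\,\psi_1+\det[v\ v_+]\,\psi_2,
$$
with $\psi_1,\psi_2$ monic of degree $2n-1$ and having all their roots in $\Delta_1$. For $\operatorname{Re}s\ge0$ and $\rho>0$,
$$
\Big|\frac{\mathrm d}{\mathrm d\rho}\arg(s+\rho)\Big|=\frac{|\operatorname{Im}s|}{|s+\rho|^2}\le\frac1{2\rho}.
$$
By Condition 1, the arguments of $\psi_1(s)$ and $\psi_2(s)$ differ by less than $\pi$, so $\chi_\ell(s)\ne0$. Hence $\mathcal H=\{\chi_\ell:\ell\in\mathcal L\}$ is a compact set of Hurwitz polynomials of degree $2n-1$ with positive leading coefficients.

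There is $\eta>0$ such that every real polynomial of degree $2n$, with positive leading coefficient and within distance $\eta$ of $\mathcal H$, is Hurwitz. Indeed, suppose that a sequence of such polynomials converges to $\chi\in\mathcal H$. Then $2n-1$ roots converge to those of $\chi$, while the sum of all roots tends to $-\infty$. Thus the remaining root is eventually in the open left half-plane as well.

*Step 3: the controller.* Set $u_2=\dots=u_m=0$ and
$$
u_1=-\frac{a_-(s)-a_+(s)}{\tfrac\eta2s^n+\beta_+(s)-\beta_-(s)}\;y_i, \tag{13}
$$
where $y_i$ denotes here the $i$th output. This transfer function is proper, and we realize it in companion form with $n$ states.

For any system of order $n$ with quadruple $\ell$, the closed-loop characteristic polynomial is a positive multiple of
$$
\tfrac\eta2\,s^na+\chi_\ell,
$$
with $\chi_\ell$ given by (12). It has degree $2n$ and a positive leading coefficient. By Lemma 4, for small $\varepsilon>0$ the polynomial $\chi_\ell$ is within $\eta/2$ of $\mathcal H$ for all systems in $\mathcal S_\varepsilon$. Since $|s^na|\le1$, Step 2 shows that (13) stabilizes all of them. ∎

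**Remark 2.** The use of minimum-phase differences between plants for simultaneous stabilization is related to the avoidance condition of [15]. Here, the experiment forces this property on every pair of inequivalent compatible systems.

The controller (2) reads the output continuously. The next result covers the case where the sensor remains slow in closed loop. It uses the generalized hold of [17].

**Corollary 1.** *Let Assumptions 1 and 2 hold and let $N\ge2n(m+1)$. If $(C,e^{Ah})$ is detectable, the samples determine a law*
$$
u(kh+\tau)=H(\tau)\,y(kh),\qquad 0\le\tau<h,
$$
*that exponentially stabilizes all of $\mathcal S_\varepsilon$ for some $\varepsilon>0$. Otherwise, no feedback from the samples $y(kh)$ drives every initial state to zero.*

*Proof.* Theorem 1 determines $(A,B,C)$ up to similarity. Choose $L$ such that $e^{Ah}+LC$ is Schur. With $P$ the controllability Gramian on $[0,h]$, set $H(\tau)=B^\top e^{A^\top(h-\tau)}P^{-1}L$. The closed-loop transition matrix over one period is then $e^{Ah}+LC$. For fixed $H$, the transition matrix is continuous in the system, so item 1 of Theorem 2 gives the first claim.

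If detectability fails, some $x_0$ satisfies $Ce^{Akh}x_0=0$ for all $k$, while $e^{At}x_0\not\to0$. The initial states $0$ and $x_0$ then receive the same input, so the two solutions cannot both converge to zero. ∎

### C. Recovery by Linear Equations

At the counts of Theorem 2, fitting a system to the samples is a nonlinear problem. Algorithm 1 needs fewer than twice as many samples and only solves linear equations. It combines Prony's method with the Welch–Berlekamp decoder [18], treating each input exponent that aliases with a pole as a corrupted symbol. It applies to the input (4), and also to sums of sinusoids.

> **Algorithm 1: Stabilization from Slow Samples**
>
> **Input:** Exact samples $y_k$, $0\le k<2n(2m+1)$, for $u_j(t)=\sum_{s\in S_j}e^{st}$. The sets $S_j\subset\mathbb C$ are disjoint and closed under conjugation, and each has $4n$ elements. The numbers $e^{hs}$, $s\in S=\bigcup_jS_j$, are distinct.
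>
> 1. With $\Pi(z)=\prod_{s\in S}(z-e^{hs})$, compute $\tilde y_k=(\Pi(\sigma)y)_k$ for $0\le k<2n$.
> 2. Find a monic $g$ of least degree such that $(g(\sigma)\tilde y)_k=0$ for $0\le k<n$.
> 3. Solve $(g(\sigma)y)_k=\sum_{s\in S}c_se^{hsk}$, $0\le k<4nm$, for $c_s\in\mathbb C^p$.
> 4. For each $j$, find a scalar polynomial $\alpha_j\ne0$ of degree at most $2n$ and a polynomial vector $\gamma_j$ of degree at most $2n-1$ such that $\alpha_j(s)c_s=g(e^{hs})\gamma_j(s)$ for all $s\in S_j$.
>
> **Output:** An observer-based stabilizer for a minimal realization of $\hat G=[\,\gamma_1/\alpha_1\ \cdots\ \gamma_m/\alpha_m\,]$.

**Proposition 1.** *Under Assumption 1, for every $h>0$ and every $x(0)$, all steps of Algorithm 1 are feasible and give $\hat G=G_\star$.*

*Proof.* We drop the stars. Since $\Pi(\sigma)u=0$, the signal $\Pi(\sigma)x$ is an unforced solution of (1). Hence $\tilde y_k=Ce^{Akh}\tilde x$ for some $\tilde x$ and all $k\ge0$.

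By the Cayley–Hamilton theorem, a sequence of this form vanishes if its first $n$ terms do. Thus $g$ is the minimal annihilating polynomial of the infinite sequence $\tilde y$, and $q=g\tilde g$ for some polynomial $\tilde g$. Since $\Pi(\sigma)g(\sigma)y$ vanishes at all sampling instants, the expansion in Step 3 holds for every $k\ge0$.

Apply $\tilde g(\sigma)$ to this expansion and compare with (7). For $s\in S_j$, we get $\tilde g(e^{hs})c_s=w(s)b_j(s)$, where $b_j$ is the $j$th column of $b$. Call $s$ *regular* if $q(e^{hs})\ne0$. At least $3n$ points of $S_j$ are regular, and at these points
$$
a(s)c_s=g(e^{hs})b_j(s),\qquad g(e^{hs})\ne0.
$$
Let $E$ be the monic polynomial whose roots are the other points of $S_j$. Then $\deg E\le n$, and $(Ea,Eb_j)$ solves Step 4.

For any solution of Step 4, the polynomial $\alpha_jb_j-a\gamma_j$ has degree at most $3n-1$ and vanishes at all regular points of $S_j$. It is therefore zero. ∎

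## V. Necessary Conditions on the Experiment

We now allow arbitrary open-loop experiments. The negative results below remain valid if only the minimal systems in $\mathcal S_\varepsilon$ must be stabilized, for the following reason.

**Remark 3.** Suppose that $\mathcal S_{\varepsilon/2}$ contains a system with an uncontrollable eigenvalue in the open right half-plane. This system is a limit of minimal systems in $\mathcal S_\varepsilon$. Every closed loop retains that eigenvalue, so no controller (2) stabilizes all these minimal systems.

### A. Number of Samples

**Lemma 7.** *Let $\mathcal U\subset\mathbb R^N$ be a subspace with $d\le N-\dim\mathcal U<d(m+1)$, and let $\Omega\subset\mathbb R$ be an open interval. There are distinct $\lambda_1,\dots,\lambda_d\in\Omega$, nonzero rows $\theta_i\in\mathbb R^{1\times m}$, and solutions of*
$$
\dot\xi_i=\lambda_i\xi_i+\theta_iu,\qquad i=1,\dots,d,
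$$
*such that the vector of samples of $\xi_1+\dots+\xi_d$ lies in $\mathcal U$.*

*Proof.* The samples, taken modulo $\mathcal U$, define a linear map $\Psi$ of the $d(m+1)$ variables $(\xi_i(0),\theta_i)$. This map is analytic in $\lambda\in\Omega^d$. Let $\Psi_i$ be its restriction to $\theta_i=0$, and let $\Psi_0$ be its restriction to $\theta_1=\dots=\theta_d=0$. By analyticity, we can choose $\lambda$, with distinct entries, at which all these maps have their largest rank.

The vectors $(e^{\omega t_k})_k$, $\omega\in\Omega$, span $\mathbb R^N$. Some $d$ of them are therefore independent modulo $\mathcal U$, so $\Psi_0$ is injective. By the dimension count, $\ker\Psi\ne\{0\}$. Hence $\ker\Psi_i$ is a proper subspace of $\ker\Psi$ for some $i\ge1$.

The largest ranks are invariant under permutation of the indices, so this holds for every $i\ge1$. Any vector of $\ker\Psi$ outside these $d$ proper subspaces gives the result. ∎

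**Theorem 3.** *Fix an open-loop experiment with $N$ samples. The properties below are required for all plants satisfying Assumption 1 and all initial states.*

1. *Informativity for identification requires $N\ge2n(m+1)$.*
2. *Robust informativity for stabilization requires $N\ge2n(m+1)-m$.*
3. *If $u$ is continuous and the vectors $u(t_k)$ span $\mathbb R^m$, robust informativity for stabilization requires $N\ge2n(m+1)-1$.*

*Proof.* We construct single-output counterexamples and set any further outputs to zero. Additional samples can only reduce $\mathcal S_\varepsilon$. After extending the input, continuously in item 3, we may therefore assume that $N$ is one less than the claimed bound.

In each case, we apply Lemma 7 and take as the plant the first $n$ modes, with output $\xi_1+\dots+\xi_n$. It is minimal because the $\lambda_i$ are distinct and the $\theta_i$ are nonzero.

*Item 1.* Take $d=2n$ and $\mathcal U=\{0\}$. The other $n$ modes, with output $-\sum_{i>n}\xi_i$, form a minimal system with the same samples and different poles.

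*Item 2.* Take $d=2n-1$ and $\mathcal U=\operatorname{span}\{(e^{t_k})_k\}$. The samples of the plant are those of $-\sum_{i>n}\xi_i+ce^t$ for some $c$. This is the output of a system of order $n$ with the uncontrollable eigenvalue $1$, so Remark 3 applies.

*Item 3.* Take $d=2n-1$ and $\mathcal U=\{(Du(t_k))_k:D\in\mathbb R^{1\times m}\}$, which has dimension $m$. The samples of the plant are those of $-\sum_{i>n}\xi_i+Du$ for some $D$. If $D=0$, we conclude as in item 2.

Otherwise, extend $u$ to $\mathbb R$ by its endpoint values. For real $\lambda\ne0$, the equation
$$
\dot\zeta=\lambda(\zeta-Du)
$$
has the solution
$$
\zeta_\lambda(t)=\int_0^\infty e^{-\tau}Du(t+\tau/\lambda)\,\mathrm d\tau,
$$
which tends to $Du(t)$ as $|\lambda|\to\infty$. Given $\varepsilon>0$, the system with states $(\xi_{n+1},\dots,\xi_{2n-1},\zeta)$ and output $-\sum_{i>n}\xi_i+\zeta$ is thus minimal and belongs to $\mathcal S_\varepsilon$ for all large $|\lambda|$.

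Fix any controller (2). The parameter $\lambda$ multiplies one row of the closed-loop matrix and appears nowhere else. Replacing $\lambda$ with $-\lambda$ therefore negates the determinant, and the two matrices cannot both be Hurwitz. ∎

The inputs of Assumption 2 meet the hypothesis of item 3 whenever $N\ge m$, by Lemma 3 with $d=1$ and $W=1$. Hence Theorem 2 solves Problem 1 with the least $N$ in this class. For $m=1$, items 2 and 3 coincide, and the optimal counts over all open-loop experiments are $4n$ for identification and $4n-1$ for stabilization.

In item 1, the interval $\Omega$ and the sampling instants are arbitrary. Thus neither fast sampling nor a known bound on the spectrum reduces the number of samples needed for identification.

### B. Irregular Sampling

Irregular sampling is often used against aliasing. Without a bound on the spectrum, it can remove all tolerance to errors.

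**Theorem 4.** *Let the intervals $t_k-t_{k-1}$, $1\le k<N$, be linearly independent over $\mathbb Q$. Let the plant satisfy Assumption 1 and $\operatorname{rank}C\le n/2$. Then, for any $N$, input, and initial state, the samples are not robustly informative for stabilization.*

*Proof.* Let $c_1,\dots,c_r$ be a basis of $\operatorname{Im}C$. For large enough $R$, we can write
$$
y_k=Re^{t_k}\sum_{i=1}^rc_i\cos\phi_{ik}.
$$
The numbers $t_k-t_0$, $k\ge1$, are independent over $\mathbb Q$. By Kronecker's theorem [19], the vectors $(\omega(t_k-t_0))_{k\ge1}$, $\omega\in\mathbb R$, are dense modulo $2\pi$. Given $\varepsilon>0$, we can therefore choose $\omega_1,\dots,\omega_r$ so that
$$
Re^t\sum_{i=1}^rc_i\cos\big(\omega_i(t-t_0)+\phi_{i0}\big)
$$
matches every sample within $\varepsilon/2$. This is a free response of a system of order $2r\le n$ with $B=0$ and eigenvalues of real part $1$. Add decoupled states to reach order $n$, and apply Remark 3. ∎

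## VI. Concluding Remarks

We showed that, with a designed continuous-time input, the number of output samples needed for data-driven control does not depend on the sampling period. Identification takes $2n(m+1)$ samples, and stabilization of minimal plants of known order is possible with one fewer.

The constant $\kappa$ and the tolerance $\varepsilon$ come from compactness, so we make no claim about numerical conditioning. The input and the sampling instants are assumed exact, and Theorem 4 shows that the assumption on the instants cannot simply be dropped. The lower bounds do not cover experiments in which the input depends on earlier samples. For $m\ge2$ and unrestricted inputs, we have only located the optimal count for stabilization between $2n(m+1)-m$ and $2n(m+1)-1$.
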